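\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb, amsmath, amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bt}{\mathbf{t}}

\title[Left deviation with arbitrary covariance]{\bf Left deviation and moderate deviation for the spectral radius of chiral non-Hermitian random matrices with arbitrary covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take the complex Gaussian chiral ensemble with parameters $n$ and $v$ at maximal non-Hermiticity, and give the columns of one block an arbitrary positive definite covariance $\Sigma$. For the normalized spectral radius $R$ and $1/n\le x\le 1$, we express $\log\PP(R\le x)$ through the Lambert function, with an error $O(n\log n)$ that is uniform in $v$ and $\Sigma$. It follows that the left rate function found by Ma and Wang for $\Sigma=I$ is the largest possible one. Their cubic moderate deviation law extends to all bounded $\Sigma$ and all scales $\sqrt{\log n/n}\ll 1-x\ll1$, whereas covariances with a power-law spectrum produce every exponent larger than $3$. We also obtain the left tail of the spectral radius in the complex single ring model with prescribed singular values.
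\end{abstract}

{\bf AMS Classification Subjects 2020:} 60F10, 60B20, 15B52

\section{Introduction}

One eigenvalue is enough to make the spectral radius of a non-Hermitian random matrix unusually large. To make it unusually small, many eigenvalues have to move together. For the complex Ginibre ensemble the moduli of the eigenvalues are distributed as independent variables (Kostlan \cite{Kostlan}), and the left tail has speed $n^2$ with a rate function that vanishes to third order at the edge \cite{CMV}. The same order is found for rotation invariant Coulomb gases \cite{CFLV}, and finer asymptotics are given in \cite{Charlier, Lacroix}. Recent papers on deviations of extremal eigenvalues treat real and elliptic Ginibre matrices \cite{BLO, XZ}, i.i.d.\ sub-Gaussian entries \cite{Han}, and confinement to a half-plane, where the order is $7/2$ \cite{HP}.

Less is known about matrices whose law is only assumed to be invariant under left and right unitary multiplication. Their limiting spectrum is described by the Haagerup--Larsen formula \cite{HL} and the single ring theorem \cite{GKZ}, and \cite{BG} bounds the right tail of their spectral radius. In general their eigenvalues do not form a Coulomb gas and their moduli are dependent. We know of no explicit left rate function for general singular values. The closest result is the large deviation principle of Belinschi, Guionnet and Huang \cite{BGH} for the diagonal of a randomly rotated Hermitian matrix, which is linked to our problem by Lemmas \ref{qr} and \ref{gt} below. Its rate function is a supremum over measures of limits of spherical integrals, and it does not cover moderate scales.

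Our model is the following. Let $n\ge2$ and $v\ge0$ be integers and put $N=n+v$. Let $\Phi$ and $\Psi$ be independent $N\times n$ matrices with i.i.d.\ standard complex Gaussian entries, and let $\Sigma$ be a deterministic positive definite $N\times N$ matrix with $\Tr\Sigma=N$. The Dirac matrix
$$\mathcal D=\frac1{\sqrt n}\begin{pmatrix}0&\Sigma^{1/2}\Phi\\ \Psi^*&0\end{pmatrix}$$
has $v$ zero eigenvalues and $n$ pairs $\pm\zeta_j$, where the $\zeta_j^2$ are the eigenvalues of $\Psi^*\Sigma^{1/2}\Phi/n$. If both blocks have a covariance, a singular value decomposition leads back to this case. We study
$$R=R_\Sigma=\Big(\frac n{n+v}\Big)^{1/2}\max_{1\le j\le n}|\zeta_j|^2 .$$

For $\Sigma=I$ this is Osborn's ensemble \cite{Osborn} with non-Hermiticity parameter $\tau=0$. Chang, Jiang and Qi \cite{JQ} found the Gumbel limit of $R_I$, and Ma and Meng \cite{MM} studied the rightmost eigenvalue. Write $x_n\ll y_n$ when $x_n/y_n\to0$. Assuming $v/n\to\alpha$, Ma and Wang \cite{MW} proved that $n^{-2}\log\PP(R_I\le x)\to-I^{(l)}_\alpha(x)$ for $0<x<1$, with an explicit function $I^{(l)}_\alpha$, and that
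\begin{equation}\label{mw}
\log\PP(R_I\le1-l_n)\sim-\frac43\Big(\frac{n(n+v)}{2n+v}\Big)^2l_n^3\qquad\text{if}\quad \frac{\log n}n\ll l_n^3\ll1 .
\end{equation}
Their proofs use the independence of the moduli, which is not available for $\Sigma\ne I$. We ask how far these two results go. Can some covariance make the left tail thinner? For which $\Sigma$ and $l_n$ does the cubic law hold? Both questions are answered by one formula, valid for every $\Sigma$ at finite $n$. The right tail and the smallest modulus of the chiral ensemble, which are also treated in \cite{MW}, are not considered here.

\subsection{Large deviation probabilities for $R$}
Let $p_1,\dots,p_N$ be the eigenvalues of $\Sigma/N$, so that $\sum p_i=1$. Let $W$ be the Lambert function, the inverse of $w\mapsto we^w$ on $[0,\infty)$. Define
\begin{equation}\label{defL}
L(t)=\sup_{w>0}\Big\{1+\log w-\frac1t\sum_{i=1}^NW(twp_i)\Big\},\qquad 0<t<N,
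\end{equation}
and $L(0)=0$. By Lemma \ref{propL}, $L$ is continuous and increasing, and $L(t)=-\log(1-t/N)$ when $\Sigma=I$. For $0<x\le1$ put
$$\mathcal I(x)=\int_0^n t\,\Big(\log\frac{1-t/n}{x^2}-L(t)\Big)_+dt,$$
and let $k\in[0,n)$ be the point at which the bracket vanishes. Note that $k\le n(1-x^2)$.

\begin{thm}\label{main}
There is an absolute constant $C$ such that, for all $n$, $v$, $\Sigma$ as above and all $1/n\le x\le1$,
\begin{equation}\label{maineq}
\big|\log\PP(R_\Sigma\le x)+\mathcal I(x)\big|\le C\big(k+\sqrt{n\log n}\big)\log n
\end{equation}
and
\begin{equation}\label{extremal}
\log\PP(R_\Sigma\le x)\ge\log\PP(R_I\le x)-C\big(n(1-x)+\sqrt{n\log n}\big)\log n .
\end{equation}
\end{thm}

The same function $L$ governs the single ring model. We write $\rho(M)$ for the spectral radius of $M$.

\begin{thm}\label{ring}
Let $A$ be an invertible $n\times n$ matrix with $\Tr A^*A=n$, and let $U$ be a Haar unitary matrix. Define $L$ by \eqref{defL} with $N=n$ and $\Sigma=A^*A$. If $\max\{1/n,\ e^{1/n}|\det A|^{1/n}\}\le x\le1$, then
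$$\Big|\log\PP(\rho(UA)\le x)+\int_0^nt\,\Big(\log\frac1{x^2(1-t/n)}-L(t)\Big)_+dt\Big|\le Cn\log n,$$
where $C$ is an absolute constant.
\end{thm}

This probability is zero for $x<|\det A|^{1/n}$. Applied to a multiple of $A^{-1}$, Theorem \ref{ring} gives the corresponding estimate for the probability that $UA$ has no eigenvalue in a disc centered at the origin.

Next we let $n\to\infty$. For a probability measure $\nu$ on $(0,\infty)$ with mean one and for $0<q<1$, set
$$L_\nu(q)=\sup_{w>0}\Big\{1+\log w-\frac1q\int W(qw\sigma)\,\nu(d\sigma)\Big\},\qquad L^{c}_\nu(q)=\log\frac uq,$$
where $u>0$ solves $\int\frac{u\sigma}{1+u\sigma}\,\nu(d\sigma)=q$.

\begin{thm}\label{ldp}
Suppose that $v/n\to\alpha\in[0,\infty)$ and that the empirical spectral measure of $\Sigma$ converges weakly to such a measure $\nu$. Then, for $0<x<1$,
$$\lim_{n\to\infty}\frac{-1}{n^2}\log\PP(R\le x)=I_{\alpha,\nu}(x):=\int_0^1s\,\Big(\log\frac{1-s}{x^2}-L_\nu\Big(\frac s{1+\alpha}\Big)\Big)_+ds .$$
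Let $I^c_{\alpha,\nu}$ be the same integral with $L^c_\nu$ in place of $L_\nu$. If $\nu\neq\delta_1$, then
$$I^c_{\alpha,\nu}(x)<I_{\alpha,\nu}(x)<I^{(l)}_\alpha(x)\qquad\text{for every } 0<x<1 .$$
If $\nu=\delta_1$, the three functions coincide.
\end{thm}

\begin{rmk}
The function $I^c_{\alpha,\nu}$ is what a Coulomb gas calculation would predict. The Haagerup--Larsen formula assigns mass $s=s(r)$ to $\{|z|>r\}$, where $r^2=(1-s)\exp(-L^c_\nu(s/(1+\alpha)))$, and $I^c_{\alpha,\nu}(x)=\int_x^1s(r)^2\,dr/r$ is the electrostatic cost of sweeping the mass outside the circle of radius $x$ onto it (compare \cite{CFLV}). Among the measures of Theorem \ref{ldp}, this prediction is correct only for $\nu=\delta_1$.
\end{rmk}

\subsection{Moderate deviation probabilities for $R$}
Put $s_n=(1/n+\sum_ip_i^2)^{-1}$. For $\Sigma=I$ this is the factor $n(n+v)/(2n+v)$ in \eqref{mw}.

\begin{thm}\label{mdp}
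Let $v$ and $\Sigma$ depend on $n$, and let $(l_n)$ be a positive sequence tending to $0$.
\begin{enumerate}
\item Suppose that $n\sum_ip_i^2$ is bounded and that $l_n^2\gg\log n/n$. Then
\begin{equation}\label{cubic}
\lim_{n\to\infty}\frac1{s_n^2l_n^3}\log\PP(R\le1-l_n)=-\frac43
\end{equation}
holds if and only if
\begin{equation}\label{lind}
n\sum_{i=1}^Np_i^2\min\{1,nl_np_i\}\longrightarrow0 .
\end{equation}
In particular, \eqref{cubic} holds in this range of $l_n$ whenever $\|\Sigma\|$ is bounded.
\item Let $1<\gamma<2$, let $p_i$ be proportional to $i^{-1/\gamma}$, and suppose that $v/n\to\alpha\in[0,\infty)$ and $l_n\ge n^{-(\gamma-1)/2}$. Then
$$\lim_{n\to\infty}\frac{\log\PP(R\le1-l_n)}{n^2\,l_n^{(\gamma+1)/(\gamma-1)}}=-\frac{(1+\alpha)^2}{\gamma^2-1}\Big(\frac{2\gamma}{\Gamma(2-\gamma)}\Big)^{2/(\gamma-1)} .$$
The exponent $(\gamma+1)/(\gamma-1)$ takes every value in $(3,\infty)$.
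\end{enumerate}
\end{thm}

\begin{rmk}
The range of $l_n$ in the first item is wider than in \eqref{mw}, and it is optimal up to the logarithm. Indeed, by Lemma \ref{qr}, $R_I^2$ is distributed as the maximum of the independent variables $Y_jY_j'/(nN)$. For $j\le\sqrt n$ each of them exceeds $1$ with probability bounded away from $0$, by the central limit theorem. Hence $\log\PP(R_I\le1)\le-c\sqrt n$, and \eqref{cubic} fails when $l_n^2\ll1/n$.
\end{rmk}

Section 2 replaces independence by three weaker properties: symmetry, log-concavity and negative correlation. In Section 3 these reduce the left tail to one sequence of negative moments, and Theorems \ref{main} and \ref{ring} follow. Section 4 contains the proofs of Theorems \ref{ldp} and \ref{mdp}. The moments are estimated in the appendix, which is where the Lambert function arises. Except in Section 4, $C$ and $c$ denote positive absolute constants that may change from line to line.

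\section{Preliminaries}

Write $\Delta(u)=\prod_{i<j}(u_j-u_i)$. Let $U$ be a Haar unitary matrix of size $N$, and let $D_j$ be the ratio of the leading principal minors of orders $j$ and $j-1$ of $U^*\Sigma U/N$. Thus $\min p_i\le D_j\le1$. For $j\le n$, let $Y_j$ and $Y_j'$ be gamma variables with shapes $n-j+1$ and $N-j+1$, independent of each other and of $U$. Let $S_j$ be the squared distance from the $j$th column of $(\Sigma/N)^{1/2}\Phi$ to the span of the preceding columns.

The first lemma rests on a known form of Kostlan's argument (see \cite{DS, KK}). We include the short proof.

\begin{lem}\label{qr}
The vectors $(S_j)_{j\le n}$ and $(Y_j'D_j)_{j\le n}$ have the same law, and $R^2$ has the law of $\max_{j\le n}Y_jY_j'D_j/n$. In the setting of Theorem \ref{ring}, $\rho(UA)^2$ has the law of $\max_{j\le n}nD_j$.
\end{lem}

\begin{proof}
Let $M$ be an invertible random $n\times n$ matrix whose law is invariant under left and right unitary multiplication. We claim that the set of moduli of its eigenvalues has the same law as the set of diagonal entries of the triangular factor in its QR decomposition. Adding a small multiple of a Ginibre matrix, we may assume that $M$ has a density $f$. Put $H(z)=\int f(\operatorname{diag}(z)+T)\,dT$, with $T$ strictly upper triangular. By the Schur decomposition, the randomly ordered eigenvalues have density proportional to $|\Delta(z)|^2H(z)$. So $H$ is symmetric, and by invariance it depends only on the moduli $r_j=|z_j|$. Integration over the angles gives the symmetrization of $H(r)\prod_jr_j^{2(n-j)+1}$. Up to a constant, the latter function is the density of the QR diagonal, and the claim follows.

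The QR decomposition of $\Phi$ consists of a Haar isometry and an independent triangular matrix with squared diagonal $(Y_j')$. This gives the law of $(S_j)$. Now write $(\Sigma/N)^{1/2}\Phi=QT$ with $Q$ an isometry and $T$ triangular. Then $\Psi^*Q$ is an $n\times n$ Ginibre matrix independent of $T$, and its squared QR diagonal is $(Y_j)$. Apply the claim to $M=\Psi^*QT$, for which $R^2=\rho(M)^2/n$. For the last assertion take $M=U'AU$, with $U'$ an independent copy of $U$. This matrix is similar to $UU'A$.
\end{proof}

The next lemma is our substitute for independence. A lattice argument of the same kind is used for Schur polynomials in \cite{CP}.

\begin{lem}\label{gt}
The law of $(\log D_j)_{j\le N}$ is log-concave. The convex function
$$\Lambda_0(\bt)=\log\EE\prod_{j=1}^ND_j^{\,j-t_j},\qquad\bt\in\RR^N,$$
is symmetric, and $\partial_i\partial_j\Lambda_0\le0$ for $i\ne j$.
\end{lem}

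\begin{proof}
By continuity we may assume that the $p_i$ are distinct. Let $d_1,\dots,d_N$ be the diagonal entries of $U^*\log(\Sigma/N)U$, and let $c_N=\prod_{j<N}j!$. The Gelfand--Naimark formula and the Harish-Chandra--Itzykson--Zuber formula (see \cite{GN, HC, KK}) state that
$$\EE\prod_jD_j^{\,s_j-(N-j)}=c_N\frac{\det(p_i^{s_j})}{\Delta(s)\Delta(p)},\qquad \EE\, e^{\sum_js_jd_j}=c_N\frac{\det(p_i^{s_j})}{\Delta(s)\Delta(\log p)} .$$
Taking $s_j=N-t_j$ shows that $\Lambda_0$ is symmetric. Comparing the two formulas shows that the law of $(\log D_j)$ is the law of $d$ tilted by $\exp(\sum_j(N-j)d_j)$.

By \cite{Bar}, the eigenvalues of the leading corners of $U^*\log(\Sigma/N)U$ are uniformly distributed on the polytope of interlacing arrays whose $N$th row is $(\log p_i)$. The sum of the $j$th row is $d_1+\dots+d_j$. So $d$ is a linear image of the uniform law on a convex set, which gives log-concavity.

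The polytope is closed under coordinatewise maxima and minima. Hence, after any exponential tilt of $d$, the density $f$ of the array satisfies $f(\xi\vee\eta)f(\xi\wedge\eta)\ge f(\xi)f(\eta)$. For such a density, increasing functions are nonnegatively correlated (the FKG inequality, see \cite{KR}). Now $d_1$ is an increasing function of the array and $d_N$ is a decreasing one. Therefore $\partial_1\partial_N\Lambda_0\le0$ on all of $\RR^N$, and symmetry gives the same for every pair $i\ne j$.
\end{proof}

We turn to the function $L$. Put
$$\psi(b)=\sum_{i=1}^NW(p_ie^b),\qquad\text{so that}\qquad\psi'(b)=\sum_{i=1}^N\frac{W(p_ie^b)}{1+W(p_ie^b)} .$$
The derivative $\psi'$ increases from $0$ to $N$, and we denote its inverse by $b(t)$. Since $W(z)\le z$ and $W'(0)=1$, we have $b(t)\ge\log t$, and $b(t)-\log t\to0$ as $t\to0$. The Legendre transform of $\psi$ satisfies
\begin{equation}\label{legendre}
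\psi^*(t)=tb(t)-\psi(b(t))=\int_0^tb(s)\,ds=tL(t)+t\log t-t .
\end{equation}
We also use
$$\varphi(z)=\frac{z-W(z)}{z^2}=\int_1^2e^{-sW(z)}ds,\qquad\ell(t)=t\sum_{i=1}^Np_i^2\,\varphi(tp_i).$$
The function $\varphi$ decreases from $1$ to $0$, and $1-\varphi(z)$ is comparable to $\min\{1,z\}$. The function $z\varphi(z)=1-e^{-W(z)}$ increases. So $\ell(t)$ increases and $\ell(t)/t$ decreases.

\begin{lem}\label{propL} The following statements hold.
\begin{enumerate}
\item We have $L\ge\ell$, and $L(t)\le\ell(t)+9\ell(t)^2$ when $\ell(t)<1/12$.
\item The function $L(t)+\log(1-t/N)$ is nonnegative and nondecreasing. It vanishes identically when $\Sigma=I$.
\end{enumerate}
\end{lem}

\begin{proof}
The expression in braces in \eqref{defL} equals $1+\log w-w+w\ell(tw)$. It is concave in $\log w$, equals $\ell(t)$ at $w=1$, and is at most $\ell(t)$ for $w\le1$. For $1\le w\le2$ it is at most
$$-\tfrac14(w-1)^2+w^2\ell(t)\le\ell(t)+3(w-1)\ell(t)-\tfrac14(w-1)^2\le\ell(t)+9\ell(t)^2 .$$
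If $\ell(t)<1/12$, its value at $w=2$ is less than $\ell(t)$, so larger $w$ do not contribute. This proves the first item, and shows that $L(0+)=0$.

By \eqref{legendre}, $L'(t)=\psi(b(t))/t^2-1/t$. Here $\psi(b(t))=\sum_iq_i/(1-q_i)$ with $0<q_i<1$ and $\sum_iq_i=t$. Jensen's inequality gives $\psi(b(t))\ge Nt/(N-t)$, that is, $L'(t)\ge1/(N-t)$, with equality when $\Sigma=I$.
\end{proof}

Finally we record two facts on log-concave laws. This class is closed under products, linear images, exponential tilts and conditioning on convex sets.

\begin{lem}\label{lc} The following statements hold.
\begin{enumerate}
\item {\rm (Borell \cite{Borell})} A real log-concave variable $X$ satisfies $\EE X^2\le C(\EE|X|)^2$.
\item Let $\mu$ be a log-concave probability measure on $\RR^K$ with barycenter $z$. For every Borel set $B$ and $0<\epsilon\le1$,
$$\mu\big(z+\epsilon(B-z)\big)\ge(\epsilon/e)^K\mu(B).$$
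\end{enumerate}
\end{lem}

\begin{proof}
We prove the second item. By \cite{Borell}, $\mu$ has a log-concave density $f$ on the affine hull of its support, which has dimension at most $K$. Fradelizi \cite{Fra} showed that $f(z)\ge e^{-K}\sup f$. Hence $f(z+\epsilon(w-z))\ge f(z)^{1-\epsilon}f(w)^\epsilon\ge e^{-K}f(w)$. Integrate over $w\in B$.
\end{proof}

\section{When $n$ is fixed}

The left tail will be expressed through the moments
$$Z_m=\EE\prod_{j=1}^mS_j^{-(m+1-j)},\qquad 0\le m\le n-1 .$$
The following estimate is proved in the appendix.

\begin{lem}\label{moment}
For $1\le m\le n-1$,
$$\log Z_m\ge\int_0^{m-1}tL(t)\,dt-Cm\log(m+1).$$
If moreover $m+1<N$, then
$$\log Z_m\le\int_0^{m+1}tL(t)\,dt+Cm\log(m+1).$$
\end{lem}

Put $y=2\log x\in[-2\log n,0]$ and $X_j=\log(Y_jY_j'D_j/n)$. By Lemma \ref{qr},
$$\PP(R\le x)=\PP\big(\max_{j\le n}X_j\le y\big).$$
For $\bt\in(-\infty,n+1)^n$ let $\Lambda(\bt)=\log\EE\exp(\sum_j(j-t_j)X_j)$, and let $\PP_\bt$ be the corresponding tilted law, so that $\EE_\bt X_j=-\partial_j\Lambda(\bt)$. Up to an additive constant, $\Lambda(\bt)$ equals
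$$\sum_{j=1}^n\big(\log\Gamma(n+1-t_j)+\log\Gamma(N+1-t_j)+t_j\log n\big)+\Lambda_0(\bt,n+1,\dots,N).$$
By Lemma \ref{gt}, the vector $X$ is log-concave under $\PP_\bt$, its coordinates with equal $t_j$ are exchangeable, and
\begin{equation}\label{order}
\operatorname{Cov}_\bt(X_1,X_j)\le0\quad(j\neq1),\qquad\EE_\bt X_j\le\EE_\bt X_1-\frac{t_j-t_1}n\quad(t_j\ge t_1\ge1).
\end{equation}
For the second inequality we used that $(\log\Gamma)''\ge1/n$ on $(0,n]$, and that a smooth symmetric convex function $f$ satisfies $\partial_jf\ge\partial_1f$ where $t_j\ge t_1$.

One family of tilts will suffice. For $1\le\kappa<n+1$ put $t^\kappa_j=\max\{j,\kappa\}$, write $\QQ_\kappa$ and $\EE_\kappa$ for the law and expectation at $\bt^\kappa$, and set
$$a(\kappa)=\EE_\kappa X_1,\qquad\Theta(\kappa)=\Lambda(\bt^\kappa)+y\sum_{j=1}^n(\kappa-j)_+ .$$
Then
\begin{equation}\label{tilt}
\PP(R\le x)=e^{\Theta(\kappa)}\,\EE_\kappa\Big[\exp\Big(\sum_j(\kappa-j)_+(X_j-y)\Big);\ \max_jX_j\le y\Big]\le e^{\Theta(\kappa)} .
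\end{equation}

\begin{lem}\label{tilted} The following statements hold.
\begin{enumerate}
\item We have $\EE_\kappa X_j\le a(\kappa)$ for all $j$, with equality for $j\le\kappa$. The function $a$ is continuous and nonincreasing, $a(1)\le0$, and $a(\kappa)\to-\infty$ as $\kappa\to n+1$. For noninteger $\kappa$, $\Theta'(\kappa)=\lfloor\kappa\rfloor(y-a(\kappa))$.
\item For every $j$, $\EE_\kappa e^{X_j}\le1$.
\item For $j>\kappa$, $\QQ_\kappa(X_j\ge a(\kappa))\le\exp(-(j-\kappa)^2/(2n))$.
\end{enumerate}
\end{lem}

\begin{proof}
We start with the second item. By exchangeability we may take $j\ge\lfloor\kappa\rfloor$. Realize $e^{X_i}$ as $Y_iS_i/n$, with $(Y_i)$ independent of $\Phi$, and condition on $Y_1,\dots,Y_{j-1}$ and the first $j-1$ columns of $\Phi$. Under $\PP$, the conditional mean of $e^{X_j}$ is at most $\Tr\Sigma/N=1$. Given the conditioning, $d\QQ_\kappa/d\PP$ is a nonincreasing function of $X_j$, so the tilt cannot raise this mean.

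In the first item, the claims on $\EE_\kappa X_j$ and $\Theta'$ follow from exchangeability and \eqref{order}. Between integers, $\lfloor\kappa\rfloor a'(\kappa)=-\operatorname{Var}_\kappa(\sum_{j\le\kappa}X_j)\le0$. The second item gives $a\le0$. As $\kappa\to n+1$, the term $\EE_\kappa\log Y_1=(\log\Gamma)'(n+1-\kappa)$ tends to $-\infty$, while the other terms of $a(\kappa)$ stay bounded above.

For the third item, let $0\le s\le j-\kappa$ and $\bt=\bt^\kappa-se_j$, where $e_j$ is the $j$th basis vector. The first inequality in \eqref{order} shows that $\EE_\bt X_1$ is nonincreasing in $s$. The second one then gives $\EE_\bt X_j\le a(\kappa)-(j-\kappa-s)/n$. Integrating in $s$, we obtain
$$\log\EE_\kappa e^{(j-\kappa)X_j}\le(j-\kappa)a(\kappa)-\frac{(j-\kappa)^2}{2n},$$
and Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Put
$$F(s)=\int_0^st\,\big(y+L(t)-\log(1-t/n)\big)\,dt .$$
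Then $\min F=F(k)=-\mathcal I(x)$. Since $L$ increases, $F'(t)\ge t(t-k)/n$ for $t\ge k$, and so
\begin{equation}\label{growth}
F(s)\ge-\mathcal I(x)+\frac{(s-k)_+^3}{3n},\qquad 0\le s<n .
\end{equation}
The moments of the gamma law give
\begin{equation}\label{gamma}
\EE\prod_{j=1}^m(Y_j/n)^{-(m+1-j)}=\prod_{i=1}^m(1-i/n)^{-i},
\end{equation}
and therefore
$$\Theta(m+1)=\log Z_m-\sum_{i=1}^mi\log(1-i/n)+\frac{m(m+1)}2\,y .$$
The function $-t\log(1-t/n)$ is increasing and $|y|\le2\log n$. Lemma \ref{moment} thus yields
\begin{equation}\label{sandwich}
F(m-1)-Cm\log n\le\Theta(m+1)\le F(m+1)+Cm\log n,
\end{equation}
the first inequality for $1\le m\le n-1$ and the second for $1\le m<n-1$.

\emph{Upper bound.} If $k\ge2$, take $m+1=\lfloor k\rfloor$ and note that $F(\lfloor k\rfloor)\le F(k)+k|y|$. If $k<2$, use $\Theta(1)=0$ and $\mathcal I(x)\le2|y|$. In both cases \eqref{tilt} gives
\begin{equation}\label{upper}
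\log\PP(R\le x)\le\inf\Theta\le-\mathcal I(x)+C(k+1)\log n .
\end{equation}

\emph{Choice of the tilt.} From now on $\kappa$ is the smallest number in $[1,n+1)$ with $a(\kappa)\le y-1/n$. Equality holds unless $\kappa=1$. Since $a\le0$, we have $\Theta(\kappa)\ge\Theta(\lfloor\kappa\rfloor)-\kappa|y|$. Together with \eqref{growth}, \eqref{sandwich} and $\Theta(1)=0$, this gives
\begin{equation}\label{thetalow}
\Theta(\kappa)\ge-\mathcal I(x)+\frac{(\kappa-3-k)_+^3}{3n}-C\kappa\log n .
\end{equation}
On the other hand, by the first item of Lemma \ref{tilted}, $\kappa$ minimizes the function $\kappa'\mapsto\Theta(\kappa')-n^{-1}\sum_j(\kappa'-j)_+$. Hence $\Theta(\kappa)\le\inf\Theta+\kappa$. Comparing with \eqref{upper}, we find $(\kappa-3-k)_+^3\le Cn(k+\kappa)\log n$, that is,
\begin{equation}\label{kappa}
\kappa\le C\big(k+\sqrt{n\log n}\big).
\end{equation}

\emph{Lower bound.} It remains to bound the expectation in \eqref{tilt} from below. Let
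$$K=\min\big\{n,\lceil\kappa+C_1\sqrt{n\log n}\rceil\big\},\qquad\Omega=\{X_j\le y\text{ for all }K<j\le n\},$$
where $C_1$ is a large absolute constant. The third item of Lemma \ref{tilted} gives $\QQ_\kappa(\Omega^c)\le n^{1-C_1^2/2}\le1/2$. The law $\mu$ of $(X_1,\dots,X_K)$ under $\QQ_\kappa(\,\cdot\mid\Omega)$ is log-concave. Let $z$ be its barycenter.

By the second item of Lemma \ref{tilted}, $\EE_\kappa(X_j)_+\le1$, so $\EE_\kappa|X_j|\le2+|\EE_\kappa X_j|$. The Cauchy--Schwarz inequality and the first item of Lemma \ref{lc} give, for $C_1$ large,
$$|z_j-\EE_\kappa X_j|\le2\big(\operatorname{Var}_\kappa(X_j)\,\QQ_\kappa(\Omega^c)\big)^{1/2}\le n^{-10}\big(1+|\EE_\kappa X_j|\big).$$
Recall that $\EE_\kappa X_j\le y-1/n$, with equality for $j<\kappa$. It follows that
\begin{equation}\label{bary}
z_j\le y-\frac1{2n}\quad(j\le K),\qquad z_j\ge y-\frac2n\quad(j<\kappa).
\end{equation}
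By the same moment bounds and Markov's inequality, the set
$$B=\Big\{w\in\RR^K:\ \sum_j(w_j)_++\sum_j(\kappa-j)_+|w_j|\le T\Big\}$$
has $\mu(B)\ge1/2$ for $T=C_2n^3$ with $C_2$ large. Take $\epsilon=1/(8nT)$. By \eqref{bary}, every $w\in z+\epsilon(B-z)$ satisfies
$$w_j\le y-\frac1{2n}+\epsilon(|y|+1+T)\le y,\qquad\sum_j(\kappa-j)_+(w_j-y)\ge-\frac{\kappa^2}n-1 .$$
Hence \eqref{tilt} and the second item of Lemma \ref{lc} show that
\begin{equation}\label{lower}
\log\PP(R\le x)\ge\Theta(\kappa)-\frac{\kappa^2}n-1+\log\frac{(\epsilon/e)^K}4\ge\Theta(\kappa)-CK\log n .
\end{equation}
With \eqref{thetalow} and \eqref{kappa}, this completes the proof of \eqref{maineq}.

By the second item of Lemma \ref{propL}, $\mathcal I(x)$ is largest when $\Sigma=I$. Since $k\le2n(1-x)$, applying \eqref{maineq} to $\Sigma$ and to $I$ gives \eqref{extremal}. \qed

\subsection{Proof of Theorem \ref{ring}}
Now $N=n$ and $X_j=\log(nD_j)$. Define $\QQ_\kappa$, $a$ and $\Theta$ as before, for $1\le\kappa\le n$. Then \eqref{tilt} holds with $\rho(UA)$ in place of $R$. Symmetry and convexity of $\Lambda_0$, together with $\EE e^{X_1}=1$, give the first item of Lemma \ref{tilted}, except that the limit at $n+1$ is replaced by
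$$a(n)=\frac1n\sum_{j=1}^nX_j=\frac2n\log|\det A|\le y-\frac2n .$$
Put
$$F_0(s)=\int_0^st\,\big(y+L(t)+\log(1-t/n)\big)\,dt .$$
By the second item of Lemma \ref{propL}, the integral in the theorem is $-\min_{[0,n]}F_0$, and $F_0'\ge ny$. By Lemma \ref{qr} and \eqref{gamma}, applied to $Y_j'$,
$$\Theta(m+1)=\log Z_m+\sum_{i=1}^mi\log(1-i/n)+\frac{m(m+1)}2\,y .$$
The integral of $-t\log(1-t/n)$ over a unit subinterval of $[0,n]$ is at most $Cn\log n$. So \eqref{sandwich} holds with $F_0$ in place of $F$ and with the error $Cn\log n$.

Let $k_0$ minimize $F_0$ and put $r=\min\{\lfloor k_0\rfloor,n-1\}$. Then $F_0(r)\le F_0(k_0)+n|y|$. Using $\Theta(r)$ if $r\ge2$, and $\Theta(1)=0$ otherwise, we get $\inf\Theta\le\min F_0+Cn\log n$. This is the upper bound.

For the lower bound, let $\kappa\in[1,n]$ be the smallest number with $a(\kappa)\le y-1/n$. As in \eqref{thetalow}, $\Theta(\kappa)\ge\min F_0-Cn\log n$. Take $K=n$, so that there is no conditioning and $z_j=\EE_\kappa X_j$ satisfies \eqref{bary}. Since $X_j\le\log n$, we again have $\mu(B)\ge1/2$. Hence \eqref{lower} holds, and the proof is complete. \qed

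\section{The case $n\to\infty$}

In view of Theorem \ref{main}, it remains to find the asymptotics of $\mathcal I$.

\subsection{Proof of Theorem \ref{ldp}}
Let $\nu_n$ be the empirical spectral measure of $\Sigma$, so that $L(sn)=L_{\nu_n}(sn/N)$. Each $\nu_n$ has mean one and $W$ grows logarithmically. Hence the concave functions of $\log w$ that define $L_{\nu_n}(sn/N)$ converge pointwise to the one that defines $L_\nu(q)$, where $q=s/(1+\alpha)$. For $0<q<1$ the limit function tends to $-\infty$ at both ends, because $\nu(\{0\})=0$. So its supremum is attained, and the suprema converge. Dominated convergence gives $\mathcal I(x)/n^2\to I_{\alpha,\nu}(x)$, and the limit follows from \eqref{maineq}.

For $\nu=\delta_1$ we have $L_\nu(q)=L^c_\nu(q)=-\log(1-q)$. The choice $\Sigma=I$ identifies $I_{\alpha,\delta_1}$ with $I^{(l)}_\alpha$.

Let $\nu\ne\delta_1$. Strict concavity of $W$ gives $L_\nu(q)>L_{\delta_1}(q)$. Next, the tangent to the strictly convex function $b\mapsto W(e^b)$ at $b=z+\log z$ yields
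$$W(z')\ge\frac z{1+z}\Big(1+\log\frac{z'}z\Big),\qquad z,z'>0,$$
with equality only for $z'=ze^z$. Take $z=u\sigma$ and $z'=qw\sigma$, where $w$ attains the supremum in $L_\nu(q)$. Equality holds for at most one $\sigma$, so integration against $\nu$ gives $L_\nu(q)<\log(u/q)=L^c_\nu(q)$. Finally $L^c_\nu(0+)=0$, so the three integrands are positive for small $s$. The strict inequalities follow. \qed

\subsection{Proof of Theorem \ref{mdp}}
Put $d=-2\log(1-l_n)\sim2l_n$ and $\lambda(t)=t/n+\ell(t)$. By the first item of Lemma \ref{propL}, for large $n$ we have $\lambda(k)\le d$ and
\begin{equation}\label{small}
\int_0^\infty t\big(d-(1+9d)\lambda(t)\big)_+dt\le\mathcal I(1-l_n)\le\int_0^\infty t\big(d-\lambda(t)\big)_+dt .
\end{equation}

In the first item, $cn\le s_n\le n$ for some $c>0$, and $k\le nd$. So the error in \eqref{maineq} is $O(nl_n\log n)=o(n^2l_n^3)$. Write
$$\lambda(s_ndr)=dr\big(1-E_n(r)\big),\qquad E_n(r)=s_n\sum_ip_i^2\big(1-\varphi(s_ndrp_i)\big).$$
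Since $0\le E_n\le1-c$, only $r\le1/c$ contributes to \eqref{small}, and
$$\frac{\mathcal I(1-l_n)}{s_n^2d^3}=\int_0^{1/c}r\big(1-r+rE_n(r)\big)_+dr+o(1).$$
For each fixed $r>0$, $E_n(r)$ is comparable to the quantity in \eqref{lind}. If \eqref{lind} holds, the integral tends to $1/6$, which is \eqref{cubic}. Conversely, $E_n$ is increasing, so the integral is at least $1/6+E_n(1/2)\int_{1/2}^1r^2dr$. Thus \eqref{cubic} forces $E_n(1/2)\to0$, which is \eqref{lind}. The last assertion follows from $np_i\le\|\Sigma\|$.

In the second item, $p_i=p_1i^{-1/\gamma}$ with $p_1\sim(1-1/\gamma)N^{1/\gamma-1}$. Put $f(s)=s^{-1/\gamma}-W(s^{-1/\gamma})$, a decreasing integrable function on $(0,\infty)$. An integration by parts and the substitution $z=we^w$ give
$$\int_0^\infty f(s)\,ds=\int_0^\infty\frac{1-W'(z)}{z^\gamma}\,dz=\int_0^\infty\frac{1-e^{-\gamma w}}{w^\gamma}\,dw=\frac{\gamma^{\gamma-1}\Gamma(2-\gamma)}{\gamma-1}.$$
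For the middle equality, integrate over $z\ge\epsilon$ and use $W(\epsilon)^{1-\gamma}-\epsilon^{1-\gamma}\to0$. With $T=(tp_1)^\gamma$ we have $t\ell(t)=\sum_{i\le N}f(i/T)$. This is a Riemann sum, so whenever $1\ll T\ll N$,
$$\ell(t)\sim B_\gamma\Big(\frac tN\Big)^{\gamma-1},\qquad B_\gamma=\frac{(\gamma-1)^{\gamma-1}\Gamma(2-\gamma)}\gamma .$$
Let $k_1=N(d/B_\gamma)^{1/(\gamma-1)}$. The assumptions on $l_n$ give $k_1\ge c\sqrt n$, $dk_1\ge cn^{1-\gamma/2}$ and $k_1/n=o(d)$. For $t=rk_1$ with $r>0$ fixed, $T$ is of order $dk_1$, so $1\ll T\ll N$. Hence $\lambda(rk_1)/d\to r^{\gamma-1}$. As $\lambda$ increases, for large $n$ we have $k\le2k_1$, and the integrands in \eqref{small} vanish for $t\ge2k_1$. Dominated convergence gives
$$\mathcal I(1-l_n)\sim dk_1^2\int_0^1r(1-r^{\gamma-1})\,dr=\frac{\gamma-1}{2(\gamma+1)}\,dk_1^2 .$$
The error in \eqref{maineq} is $O(k_1\log^2n)=o(dk_1^2)$. Substituting the values of $k_1$ and $d$ yields the stated limit. \qed

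\section{Appendix}

We prove Lemma \ref{moment}. The moment $Z_m$ will turn out to be the partition function of $m$ particles on $\RR$ with interaction and potential
$$G(\xi,\eta)=\log|\xi-\eta|+\log|e^\xi-e^\eta|,\qquad V(\xi)=\sum_{i=1}^N\log(1+p_ie^\xi).$$
Claeys and Wang \cite{CW} solved the equilibrium problem for this interaction with a strongly convex confining potential. The potential $e^\xi$ leads to the Dykema--Haagerup law \cite{Butez, Che, DH}. Our $V$ does not confine at $-\infty$, and we need bounds that are uniform in $V$. We obtain them by writing the equilibrium measure as a superposition of translates of one fixed law, in the spirit of Buyarov and Rakhmanov \cite{BR}.

Put
$$h(\theta)=\theta\cot\theta+\log\frac{\sin\theta}\theta,\qquad0<\theta<\pi .$$
This function decreases from $1$ to $-\infty$, and
\begin{equation}\label{hbounds}
-h'(\theta)=\theta+\frac{(1-\theta\cot\theta)^2}\theta\ge\theta,\qquad|h(\theta)|\le\frac C{\pi-\theta}.
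\end{equation}
Let $\omega_b$ be the law of $b+h(\theta)$ for $\theta$ uniform on $(0,\pi)$, and let $\omega=\omega_0$. Let $g(\xi)$ be the length of the interval $\{w>0:w-\log w\le\xi\}$. Then $g=0$ on $(-\infty,1]$ and $g$ is concave on $[1,\infty)$. Consequently,
\begin{equation}\label{holder}
0\le g(\xi+\epsilon)-g(\xi)\le g(1+\epsilon)\le C\sqrt\epsilon,\qquad0\le\epsilon\le1 .
\end{equation}
The first identity below is a known integral representation of $W$, see \cite{KJC}.

\begin{lem}\label{potential}
For all real $b$ and $\xi$,
$$\int V\,d\omega_b=\psi(b),\qquad\int G(\xi,\eta)\,\omega_b(d\eta)=b+g(\xi-b),$$
and
$$V(\xi)=\int_0^Ng(\xi-b(t))\,dt .$$
\end{lem}

\begin{proof}
The Schwarz--Christoffel map $w\mapsto w-\log w$ sends the upper half-plane conformally onto $\{\operatorname{Im}\xi>-\pi\}\setminus[1,\infty)$. Let $w(\xi)$ be its inverse. Then $w(h(\theta))=\theta e^{i\theta}/\sin\theta$. On the upper and lower sides of the slit, $w(\xi)$ equals the roots $w_+\ge1$ and $w_-\le1$ of $w-\log w=\xi$. On the line $\operatorname{Im}\xi=-\pi$ it is negative. In particular, $\arg w(\xi)=\pi\,\omega((\xi,\infty))$ for real $\xi$. We claim that
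\begin{align*}
\int\log(\xi-\eta)\,\omega(d\eta)&=\log w(\xi),&&\operatorname{Im}\xi>0,\\
\int\log(e^\xi-e^\eta)\,\omega(d\eta)&=-\log w(\xi),&&-\pi<\operatorname{Im}\xi<0 .
\end{align*}
In each line, the imaginary parts of the two sides are bounded harmonic functions with the same boundary values, so the two sides differ by a constant. The constant is zero: both sides are $\log\xi+o(1)$ as $\xi\to i\infty$ in the first line, and $\xi+o(1)$ as $\operatorname{Re}\xi\to+\infty$ in the second.

Take real parts on the real axis and add. The result is $0$ for $\xi\le1$, and $\log(w_+/w_-)=w_+-w_-=g(\xi)$ for $\xi>1$. Since $G(\xi+b,\eta+b)=G(\xi,\eta)+b$, this proves the second identity. At the boundary point where $e^\xi=-1/z$, $z>0$, we have $w=-W(z)$. There the second line gives
\begin{equation}\label{thorin}
\int\log(1+ze^\eta)\,\omega(d\eta)=\log z-\log W(z)=W(z),
\end{equation}
which proves the first identity.

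By Fubini's theorem, the integral in the third identity is $\int_0^\infty\psi'(\xi-w+\log w)\,dw$. With $\chi(z)=zW'(z)$, it is thus enough to show that
$$\int_0^\infty\chi(zwe^{-w})\,dw=\log(1+z),\qquad z>0 .$$
Lagrange inversion gives $\chi(z)=\sum_{r\ge1}(-1)^{r-1}r^rz^r/r!$ for $|z|<1/e$, and $\int_0^\infty w^re^{-rw}dw=r!/r^{r+1}$. This proves the formula for $z<1$. By \eqref{thorin}, $\chi$ is analytic in the right half-plane and $|\chi(z)|\le|z|$ there, so the formula extends to all $z>0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{moment}]
Let $H$ be the Gram matrix of the first $m$ columns of $(\Sigma/N)^{1/2}\Phi$, and let $H_j$ be its leading $j\times j$ corner. Then
$$\prod_{j=1}^mS_j^{-(m+1-j)}=\prod_{j=1}^m\frac1{\det H_j}=\pi^{-m(m+1)/2}\int e^{-\Tr T^*HT}\,dT,$$
where $T$ runs over complex upper triangular $m\times m$ matrices. Moreover, $\EE e^{-\Tr T^*HT}=\prod_i\det(1+p_iTT^*)^{-1}$. Cheliotis \cite{Che} proved that, if the entries of the triangular matrix $T$ are i.i.d.\ standard complex Gaussians, the unordered eigenvalues of $TT^*$ have density $\Delta(u)\Delta(\log u)e^{-\sum u_j}/\prod_{j\le m}j!$. Dividing by the Gaussian weight and putting $u_j=e^{\xi_j}$, we obtain
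$$Z_m=\frac{J_m}{\prod_{j\le m}j!},\qquad J_m=\int_{\RR^m}\exp\Big(\sum_{i<j}G(\xi_i,\xi_j)+\sum_j\big(\xi_j-V(\xi_j)\big)\Big)d\xi .$$
Recall \eqref{legendre} and that $tL(t)$ increases. By Stirling's formula, it suffices to prove
\begin{equation}\label{goal}
\sum_{j=1}^{m-1}\psi^*(j)-Cm\log(m+1)\le\log J_m\le\int_0^{m+1}\psi^*(t)\,dt+Cm\log(m+1).
\end{equation}

\emph{The upper bound in \eqref{goal}.} Write $G(\beta,\beta')=\iint G\,d\beta\,d\beta'$. Let $r=m+1<N$ and
$$\mu=\int_0^r\omega_{b(t)}\,dt,\qquad V_r(\xi)=\int_0^rg(\xi-b(t))\,dt .$$
By Lemma \ref{potential}, $V_r\le V$, with equality on the support $(-\infty,b(r)+1]$ of $\mu$. The same lemma gives $\int G(\xi,\eta)\mu(d\eta)=\psi^*(r)+V_r(\xi)$, and $G(\omega_{b(s)},\omega_{b(t)})=b(t)$ for $s\le t$. Therefore
$$\frac12G(\mu,\mu)-\int V_r\,d\mu=\int_0^r\big(tb(t)-\psi(b(t))\big)\,dt=\int_0^r\psi^*(t)\,dt .$$
The support of $\mu$ is bounded above and $\int\log(1+|\xi|)\,d\mu<\infty$. So the positive parts of both terms of $G$ are integrable against $\mu\otimes\mu$. As $G(\mu,\mu)$ is finite, both terms are absolutely integrable.

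Let $\beta$ be a measure of mass $r$ with compact support and bounded density. The logarithmic kernel is negative semidefinite on signed measures of total mass zero, as one sees from $\log|u|=\int_0^\infty(e^{-s}-e^{-su^2})\,ds/(2s)$. Using this in the variables $\xi$ and $e^\xi$, we get
\begin{equation}\label{energy}
\frac12G(\beta,\beta)-\int V_r\,d\beta=\frac12G(\beta-\mu,\beta-\mu)+\int_0^r\psi^*(t)\,dt\le\int_0^r\psi^*(t)\,dt .
\end{equation}

Given $\xi_1<\dots<\xi_m$, we separate and smear the particles as in \cite{MMS}, and add one more. Let $\epsilon=r^{-3}$, let $\beta_j$ be the uniform law on $[\xi_j+(j-1)\epsilon,\xi_j+j\epsilon]$, and let $\beta_0$ be the uniform law on $[-1,0]$. The shifts are nonnegative and increase with $j$, so $G(\beta_i,\beta_j)\ge G(\xi_i,\xi_j)$ for $1\le i<j$. From the bound $G(\xi,\eta)\ge\max\{\xi,\eta\}+2\log\min\{1,|\xi-\eta|\}-C$ we get, for $j\ge1$,
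$$G(\beta_j,\beta_j)\ge\xi_j-C\log r,\qquad G(\beta_0,\beta_j)\ge(\xi_j)_+-C,\qquad G(\beta_0,\beta_0)\ge-C .$$
By \eqref{holder}, $\int V_r\,d\beta_j\le V(\xi_j)+C$. Also $\int V_r\,d\beta_0\le V(0)\le1$. Apply \eqref{energy} to $\beta=\sum_{j=0}^m\beta_j$. Since $\xi/2+\xi_+=\xi+|\xi|/2$, the result is
$$\sum_{i<j}G(\xi_i,\xi_j)+\sum_j\big(\xi_j-V(\xi_j)\big)\le\int_0^r\psi^*(t)\,dt+Cm\log r-\frac12\sum_j|\xi_j| .$$
Integration over $\RR^m$ gives the upper bound.

\emph{The lower bound in \eqref{goal}.} For $m=1$ we have $J_1=Z_1\ge1$ by Jensen's inequality. Let $m\ge2$. Put $b_j=b(j)$ for $j<m$ and $b_m=B:=b(m-1)$, so that $0\le b_1\le\dots\le b_m$. Put $\epsilon=(m+B)^{-2}$. Let $\theta_1,\dots,\theta_m$ be independent and uniform on $(0,(1-\epsilon)\pi)$, and let $\xi_j=b_j+h(\theta_j)$. The cutoff is needed because $\omega$ has no mean. A change of variables, the first bound in \eqref{hbounds} and Jensen's inequality give
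$$\log J_m\ge\sum_{i<j}\EE G(\xi_i,\xi_j)+\sum_j\EE\big(\xi_j-V(\xi_j)\big)-Cm .$$
We estimate the three kinds of terms. First, $\EE\xi_j\ge b_j-C\log(1/\epsilon)$ by \eqref{hbounds}. Second, $V\ge0$ and $\psi(B)\le(1+W(e^B))\psi'(B)\le(2+B)m$, so
$$\EE V(\xi_j)\le\frac{\psi(b_j)}{1-\epsilon}\le\psi(b_j)+C .$$
Third, let $i<j$ and condition on $\xi=\xi_i-b_j$, which lies in $[-C/\epsilon,1]$. Lemma \ref{potential} says that $\int_0^\pi G(\xi,h(\theta))\,d\theta=0$. On the omitted range $\theta>(1-\epsilon)\pi$,
$$G(\xi,h(\theta))\le1+\log\big(|\xi|+|h(\theta)|\big)\le\log\frac C{\pi-\theta}.$$
Hence $\EE G(\xi_i,\xi_j)\ge b_j-C\epsilon\log(1/\epsilon)$. Adding up,
\begin{align*}
\log J_m&\ge\sum_{j=1}^m\big(jb_j-\psi(b_j)\big)-Cm\log(m+B)\\
&=\sum_{j=1}^{m-1}\psi^*(j)+\psi^*(m-1)+B-Cm\log(m+B).
\end{align*}
Finally $\psi^*\ge-\psi(0)\ge-1$, and $B-Cm\log(m+B)\ge-C'm\log m$ for all $B\ge0$, with an absolute constant $C'$. This proves \eqref{goal}.
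\end{proof}

\end{document}
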